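# Assortment optimization under the probit model has no FPTAS unless ETH fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study assortment optimization when the extreme-value errors of the logit and nested logit models are replaced by normal errors. Assuming the Exponential Time Hypothesis (ETH), we show that there is no fully polynomial-time approximation scheme, even with i.i.d. errors, one no-purchase option and no constraints. More precisely, for revenues in $[0,1]$ and input length $|\mathcal I|$, additive accuracy $\varepsilon$ cannot be reached in time $2^{o(\log^{73/72}(|\mathcal I|/\varepsilon))}$. The same bound holds for every fixed finite mixture of normal errors with a common variance and rational parameters. Conversely, for the two-level nested probit model with $n$ products, bounded nest variances and disjoint-cardinality constraints, we reach additive accuracy $\varepsilon$ in time $\mathrm{poly}(|\mathcal I|)\,2^{O(\log^3(n/\varepsilon))}$.

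## 1. Introduction

In assortment optimization, a seller decides which products to offer at fixed prices. Each consumer buys at most one of them, and the seller maximizes the expected revenue. Consumer behavior is usually described by random utilities: the utility of an option is a known mean plus a random error, and the option with the largest utility is chosen.

Extreme-value errors give the multinomial logit model. Talluri and van Ryzin [1] solved its unconstrained assortment problem, and Rusmevichientong et al. [2] handled a cardinality constraint. The nested logit model groups similar products into nests and correlates their errors. In its standard form, the unconstrained problem is again polynomially solvable [3].

Gallego and Topaloglu [4] allowed a separate cardinality limit in each nest, by reducing every nest to a short list of candidate assortments. Xie [5] called these limits *disjoint-cardinality constraints*. For $m$ nests of $n$ products each, he merged the lists into one list of $O(mn^2)$ assortments and obtained an $O(mn^2\log mn)$ algorithm. Feldman and Topaloglu [6] treated a limit shared by all nests.

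These algorithms depend on the closed form of the logit probabilities. It is natural to ask whether the logit assumption is needed for efficient optimization, or is only convenient. Known approximation results point towards convenience. A fully polynomial-time approximation scheme (FPTAS) exists for the NP-hard variants of nested logit [7], for the exponomial model, which has i.i.d. negated exponential errors [8], and for mixtures of a fixed number of logit models [9]. The inapproximability results in [9, 10] use many consumer types whose preferences are specified in the input.

The classical alternative to logit is the probit model, whose errors are normal [11, 12]. General guarantees for revenue-ordered assortments [13] and sample average approximation [14] apply to it, but neither gives an FPTAS.

In this paper, we show that under ETH the probit model has no FPTAS. This holds for the unconstrained problem with i.i.d. standard normal errors, where each product is described by just a mean and a revenue. Theorem 1 gives a quasi-polynomial lower bound, which also covers fixed finite normal mixtures with a common variance and rational parameters. Such mixtures approximate every error density in total variation, including the extreme-value density. We know of no earlier result that excludes an FPTAS for i.i.d. errors from a fixed distribution.

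We also show that the candidate-set method survives at quasi-polynomial cost. Theorem 2 gives an additive approximation scheme for the nested probit model with bounded nest variances and disjoint-cardinality constraints. Under ETH, quasi-polynomial time is thus both necessary and sufficient for additive approximation. The exponents of the logarithm in the two bounds, $73/72$ and $3$, do not match.

The lower bound rests on a property of normal tails. In our instances, two very unattractive products can both beat all other options only near a particular utility level, and this level is different for each pair. Placing other products at those levels lets us prescribe all the pairwise interactions. Small shifts of the means then encode a growing number of integer variables, each with $\Theta(\log(1/\varepsilon))$ bits.

Section 2 describes the problem. Section 3 proves the lower bound, and Section 4 presents the algorithm.

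## 2. Review of the problem

### 2.1. Problem description

Products $1,\dots,n$ are partitioned into nests $N_1,\dots,N_m$. The no-purchase option $0$ is always available and forms its own nest $N_0$. Option $j\in N_i$ has revenue $r_j\in[0,1]$, with $r_0=0$, and utility
$$U_j=\mu_j+\sigma_i\eta_i+\xi_j .$$
All the $\eta_i$ and $\xi_j$ are independent. The nest effects $\eta_i$ are standard normal, and the errors $\xi_j$ have distribution function $F$ and density $f$.

Write $\Phi$ and $\phi$ for the standard normal distribution function and density. The *nested probit model* has $F=\Phi$. The *independent model* has all $\sigma_i=0$.

The expected revenue of an assortment $S$ is
$$\Pi(S)=\sum_{j\in S}r_j\,\mathbb P\Big(U_j=\max_{l\in S\cup\{0\}}U_l\Big),$$
and the problem with disjoint-cardinality constraints is
$$Z^*=\max\{\Pi(S):\ |S\cap N_i|\le C_i,\ i=1,\dots,m\}. \tag{1}$$
The data are rational and have total encoding length $|\mathcal I|$. A feasible $S$ is *$\varepsilon$-optimal* if $\Pi(S)\ge Z^*-\varepsilon$. Since $Z^*\le1$, an FPTAS finds an $\varepsilon$-optimal assortment in time polynomial in $|\mathcal I|$ and $1/\varepsilon$.

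All algorithms are deterministic. We use ETH through the following consequence [15]: 3-colorability of graphs with $V$ vertices cannot be decided in time $2^{o(V)}$.

### 2.2. The integral formulation

Call $F$ a *normal mixture* if it is a finite convex combination
$$F(x)=\sum_s\pi_s\,\Phi\big((x-y_s)/\varsigma\big)$$
with rational $\pi_s$, $y_s$ and $\varsigma>0$. After rescaling utilities, we may take $\varsigma=1$.

Let $h=f/F$. Since the choice probabilities sum to one, the independent model satisfies
$$\Pi(S)=1+\sum_{j\in S\cup\{0\}}(r_j-1)\int h(t-\mu_j)\prod_{l\in S\cup\{0\}}F(t-\mu_l)\,dt. \tag{2}$$

Write $x^+=\max\{x,0\}$. The classical bounds on Mills' ratio [16, 17] give
$$x^+\le\frac{\phi(x)}{1-\Phi(x)}\le x^++1\qquad(x\in\mathbb R). \tag{3}$$
For a normal mixture it follows that, uniformly in $x$,
$$h(x)=(-x)^++O(1),\qquad \frac{f(x)}{1-F(x)}=x^++O(1),\qquad -\frac{f'(x)}{f(x)}=x+O(1). \tag{4}$$
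Indeed, each ratio is a weighted average of the same ratio for the components.

We also use two immediate facts. First, $|f^{(k)}(x)|=O((1+|x|)^k)f(x)$ for $k\le3$. Second, each of $f(x)$, $1-F(x)$ and $F(-x)$ equals $e^{-(1+o(1))x^2/2}$ as $x\to\infty$.

## 3. The lower bound

Throughout this section, $F$ is a fixed normal mixture, the model is independent, and there are no constraints. We allow revenues up to $31$ and rescale them at the end.

We reduce from the following *selection problem*. The input consists of sets $X_1,\dots,X_q\subseteq\{0,\dots,W\}$ and a symmetric positive semidefinite integer matrix $M$ with $|M_{ik}|\le W$. The question is whether $x^\top Mx=0$ for some $x\in X_1\times\dots\times X_q$.

Set
$$\lambda=q^4,\qquad b=q^8,\qquad L=q^{10},\qquad A=Lb=q^{18},\qquad \tau=e^{-A^2/2}.$$
We assume that $q$ is large and that $W\le\tau^{-0.01}$. Asymptotic notation refers to $q\to\infty$, with constants and rates depending only on $F$.

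### 3.1. The base products

For $i=1,\dots,q$, let
$$s_i=2qi^2+i,\qquad a_i=b+\lambda s_i .$$
Then $b\le a_i\le(1+3/q)b$. For each pair $e=(i,k)$ with $i\le k$, let $t_e=-(a_i+a_k)$.

The sum $s_i+s_k$ determines $i+k$ through its residue modulo $2q$. It then determines $i^2+k^2$, and hence the pair. So the points $t_e$ are at least $\lambda$ apart.

Let $z=(z_e)$ be a real vector, to be chosen later. The *base options* are listed below. Those other than the no-purchase option are the *base products*.

| Option | Number | Mean $\mu_l$ | $c_l=r_l-1$ |
|---|---|---|---|
| no-purchase | $1$ | $30b$ | $-1$ |
| premium product | $1$ | $b$ | $30$ |
| filler products | $L$ | $0$ | $-29/L$ |
| control products | $3$ for each $e$ | $t_e-\lambda,\ t_e,\ t_e+\lambda$ | $z_e,\ -2z_e,\ z_e$ |

The control products have means in $[-3b,-3b/2]$. With $l$ ranging over the base options, define
$$B(t)=\prod_lF(t-\mu_l),\qquad \psi(t)=\sum_lc_l\,h(t-\mu_l),\qquad \hat\psi(t)=\sum_lc_l(\mu_l-t)^+ .$$
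The function $B$ does not depend on $z$, and $\psi$ is affine in $z$.

For $t\le0$, the first three rows of the table contribute
$$-(30b-t)+30(b-t)+29t=0$$
to $\hat\psi(t)$. Thus the premium and filler products cancel the no-purchase option at low utility levels. The control products of $e$ contribute $z_e(\lambda-|t-t_e|)^+$. Therefore
$$\hat\psi(t_e)=\lambda z_e,\qquad \hat\psi(-a_i)=0. \tag{5}$$
Since $\sum_l|c_l|=60+4\|z\|_1$, estimate (4) also gives, for all $t$, $t'$ and $z$,
$$|\psi(t)-\hat\psi(t')|=O\big((1+\|z\|_1)(1+|t-t'|)\big). \tag{6}$$

The seller is free to drop base products. We first show that doing so never helps.

**Lemma 1 (Base products are worth offering).** *Let $\|z\|_\infty\le1/4$. Suppose there are at most $\tau^{-0.02}$ further products, with means at most $-A+1$ and revenues in $[0,2]$. Then adding a base product to any assortment does not decrease its expected revenue.*

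*Proof.* Let $E_j$ be the event $U_j>U_0$, and add a base product $l$. Outside $E_l$, the choice does not change. If $E_l$ occurs and no other $E_j$ does, the revenue increases by $r_l\ge1/2$. In the remaining case it decreases by at most $31$. The expected gain is therefore at least
$$\tfrac12\mathbb P(E_l)-32\sum_{j\ne l}\mathbb P(E_l\cap E_j).$$

Condition on the mixture components, which shifts each mean by $O(1)$. Base products have means in $[-3b,b]$, so
$$\mathbb P(E_l)\ge e^{-(33^2/4+o(1))b^2}\ge e^{-273b^2}.$$
For another base product $j$, the variable $U_l+U_j-2U_0$ has variance $6$ and mean at most $-58b+O(1)$. Hence $\mathbb P(E_l\cap E_j)\le e^{-280b^2}$, and there are only $q^{O(1)}$ such products.

Each further product has $\mathbb P(E_j)\le e^{-A^2/4}=\tau^{1/2}$. Together they contribute at most $\tau^{0.48}\le e^{-280b^2}$. The gain is thus positive. ∎

### 3.2. The interaction between two products

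The selection problem will be encoded by *test products* with means close to $\nu_i=-La_i$. Let $D=[-La_q,-A+1]$, so that every $\nu\in D$ equals $-(1+o(1))A$. For $\nu\in D$, write
$$Q_\nu(t)=1-F(t-\nu),\qquad f_\nu(t)=f(t-\nu)=\partial_\nu Q_\nu(t),\qquad \dot f_\nu=\partial_\nu f_\nu .$$
For a function $g$, put $\langle g\rangle=\int g(t)B(t)\,dt$. Define
$$\rho(\nu)=\frac{\langle\psi Q_\nu\rangle}{\langle f_\nu\rangle},\qquad
K(\nu,\nu')=\langle\psi Q_\nu Q_{\nu'}\rangle-\rho(\nu)\langle f_\nu Q_{\nu'}\rangle-\rho(\nu')\langle Q_\nu f_{\nu'}\rangle. \tag{7}$$
By (2), adding one product with mean $\nu$ and revenue $1+\rho(\nu)$ to the base products leaves $\Pi$ unchanged. Adding two such products changes $\Pi$ by $K(\nu,\nu')$.

**Lemma 2 (Magnitudes).** *Let $r\in\{1,2,3\}$. Let $g$ be a product of $r$ factors of the form $\partial_\nu^kQ_\nu$, where $\nu\in D$ and $0\le k\le4$ may vary between factors.*

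*(a) If every factor has $k\le1$, then $\langle g\rangle\ge\tau^{r+o(1)}$.*

*(b) If $\|z\|_\infty\le1/4$, then $\langle(1+|\psi|)|g|\rangle\le\tau^{r-o(1)}$.*

*(c) If $\|z\|_\infty\le1/4$, then $\rho$ and its first three derivatives have absolute value at most $\tau^{-o(1)}$ on $D$. Moreover, $K$ and its partial derivatives up to order three have absolute value at most $\tau^{2-o(1)}$ on $D^2$.*

*Proof.* On $[0,1]$ we have $B(t)\ge e^{-O(L+b^2)}=\tau^{o(1)}$, and both $Q_\nu(t)$ and $f_\nu(t)$ equal $\tau^{1+o(1)}$. This proves (a).

For (b), note that $|\psi(t)|\le q^{O(1)}(1+|t|)$, and split the integral at $-A/q$. To the right of this point, $t-\nu\ge(1-o(1))A$, and each factor has absolute value at most $e^{-(1-o(1))(t-\nu)^2/2}$. This part contributes at most $\tau^{r-o(1)}$. To the left, the factors are bounded and $B(t)\le F(t)^L\le e^{-Lt^2/4}$. As $L/q^2\to\infty$, this part contributes at most $\tau^4$.

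Part (c) follows by differentiating (7) under the integral signs and applying (a) and (b). ∎

Abbreviate $Q_{\nu_i}$, $f_{\nu_i}$ and $\dot f_{\nu_i}$ to $Q_i$, $f_i$ and $\dot f_i$. We use four kinds of weights $w$, each with a center $t_w$:

- $w=Q_i$ or $w=f_i$, with $t_w=-a_i$;
- $w=Q_iQ_k$ or $w=f_if_k$, with $t_w=-(a_i+a_k)$.

Let $\mathbb E_w[g]=\langle wg\rangle/\langle w\rangle$.

**Lemma 3 (Localization).** *For each of these weights, $\mathbb E_w|t-t_w|=O(1)$. Consequently, for every $z$ and every index $j\le q$,*
$$\mathbb E_w[\psi]=\hat\psi(t_w)+O(1+\|z\|_1),$$
*and both $\mathbb E_w[f_j/Q_j]$ and $\mathbb E_w[\dot f_j/f_j]$ equal $(1+o(1))A$.*

*Proof.* Define $\Lambda(t)$ by starting from $\sum_l(\mu_l-t)^+$, then subtracting $t-\nu_i$ for each factor $f_i$ of $w$ and $(t-\nu_i)^+$ for each factor $Q_i$. This function is nonincreasing. There are $O(L)$ base options, so (4) gives
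$$(\log(wB))'(t)=\Lambda(t)+O(L)\qquad(t\in\mathbb R).$$

For $t\in[-3b,0]$, the fillers contribute $-Lt$ to $\Lambda(t)$. The other base options contribute $O(q^2b)=O(L)$. A factor of $w$ with index $i$ contributes $-La_i+O(b)$. On this interval, therefore,
$$\Lambda(t)=-L(t-t_w)+O(L).$$

By monotonicity of $\Lambda$, there is a constant $\kappa$ such that $(\log(wB))'\le-1$ for all $t\ge t_w+\kappa$, and $(\log(wB))'\ge1$ for all $t\le t_w-\kappa$. On either side, the distance beyond this threshold is stochastically dominated by an exponential variable of mean one. Hence $\mathbb E_w|t-t_w|\le\kappa+1$.

The estimate for $\psi$ now follows from (6). By (4), both $f_j/Q_j$ and $\dot f_j/f_j$ equal $La_j+O(1+|t|)$. Their expectations are $La_j+O(b)=(1+o(1))A$. ∎

Each pair of test products thus responds mainly to its own control products. This lets us prescribe the interactions exactly. Put $\zeta=\tau^{2.02}$, and let $\mathbf K$ be the symmetric matrix with entries $K_{ik}=K(\nu_i,\nu_k)$.

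**Proposition 1 (Prescribed interactions).** *There is a vector $z$ with $\|z\|_\infty\le1/4$ such that*
$$\partial_1\partial_2K(\nu_i,\nu_k)=-2\zeta M_{ik}\qquad(i<k), \tag{8}$$
$$y^\top\mathbf Ky\le-\tau^{2+o(1)}\|y\|_2^2\qquad(y\in\mathbb R^q). \tag{9}$$

*Proof.* First let $z$ be arbitrary. Write $\Gamma=1+\|z\|_1$, $\rho_i=\rho(\nu_i)$ and $\rho_i'=\rho'(\nu_i)$. By Lemma 3 and (5),
$$\rho_i=\frac{\mathbb E_{Q_i}[\psi]}{\mathbb E_{Q_i}[f_i/Q_i]}=O(\Gamma/A),\qquad
\rho_i'=\mathbb E_{f_i}[\psi]-\rho_i\,\mathbb E_{f_i}[\dot f_i/f_i]=O(\Gamma).$$
For $e=(i,k)$, the same two facts give
$$\frac{K_{ik}}{\langle Q_iQ_k\rangle}
=\mathbb E_{Q_iQ_k}\Big[\psi-\rho_i\frac{f_i}{Q_i}-\rho_k\frac{f_k}{Q_k}\Big]=\lambda z_e+O(\Gamma), \tag{10}$$
$$Y_e(z):=\frac{\partial_1\partial_2K(\nu_i,\nu_k)}{\langle f_if_k\rangle}
=\mathbb E_{f_if_k}\Big[\psi-\rho_i'-\rho_k'-\rho_i\frac{\dot f_i}{f_i}-\rho_k\frac{\dot f_k}{f_k}\Big]=\lambda z_e+O(\Gamma). \tag{11}$$

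The map $Y$ is affine, and (11) holds for every $z$. Hence $Y(z)=\lambda z+Hz+y^0$, where all entries of the matrix $H$ and the vector $y^0$ are $O(1)$. The absolute row sums of $H$ are $O(q^2)=o(\lambda)$, so $Y$ is invertible.

Choose $z$ to solve the linear system
$$Y_{(i,i)}(z)=-\lambda/8,\qquad Y_{(i,k)}(z)=-\frac{2\zeta M_{ik}}{\langle f_if_k\rangle}\quad(i<k). \tag{12}$$
This gives (8). By Lemma 2(a), the right sides for $i<k$ have absolute value at most $\tau^{0.01-o(1)}$. Diagonal dominance now yields $\|z\|_\infty\le1/8+o(1)$, and so $\Gamma=O(q^2)$.

Comparing (10), (11) and (12), and using the Cauchy–Schwarz inequality, we get
$$K_{ii}=-\big(\lambda/8+O(q^2)\big)\langle Q_i^2\rangle,\qquad
|K_{ik}|\le O(q^2)\sqrt{\langle Q_i^2\rangle\langle Q_k^2\rangle}\quad(i\ne k).$$
It follows that
$$y^\top\mathbf Ky\le-\big(\lambda/8-O(q^3)\big)\sum_i\langle Q_i^2\rangle y_i^2 .$$
Since $\lambda=q^4$, Lemma 2(a) gives (9). ∎

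### 3.3. Encoding the selection problem

Fix $z$ as in Proposition 1, and put
$$\delta=\tau^{0.1},\qquad \Delta=\zeta\delta^2=\tau^{2.22}.$$
For every $i$ and every $x\in X_i$, introduce a test product $j=(i,x)$ of *type* $i$. Its mean and revenue are
$$\mu_j=\nu_i+\delta x,\qquad r_j=1+\rho(\mu_j)+\frac{u_j}{\langle f_{\mu_j}\rangle},$$
where
$$u_j=-\tfrac12K_{ii}-\sum_{k\ne i}K(\mu_j,\nu_k)-\Delta M_{ii}x^2. \tag{13}$$

There are $P\le q(W+1)\le\tau^{-0.01-o(1)}$ test products. Their means lie in $D$, because $\delta W\le\tau^{0.09}$. Lemma 2 gives $|u_j|\le\tau^{2-o(1)}$. It also gives $\rho(\mu_j)=\rho_i+o(1)$, and $\rho_i=O(q^2/A)$. Hence $r_j=1+o(1)$, and Lemma 1 applies.

**Proposition 2 (Revenue of the whole assortment).** *There is a number $Z_0$ with the following property. Offer all base products together with a set $S$ of test products.*

*(a) If $S$ contains exactly one product $(i,x_i)$ of each type, the expected revenue is $Z_0-\Delta\,x^\top Mx+o(\Delta)$.*

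*(b) Otherwise the expected revenue is at most $Z_0-\Delta$.*

*Proof.* By (2), the expected revenue is
$$1+\Big\langle\psi\prod_{j\in S}(1-Q_{\mu_j})\Big\rangle+\sum_{j\in S}(r_j-1)\Big\langle f_{\mu_j}\prod_{j'\in S\setminus\{j\}}(1-Q_{\mu_{j'}})\Big\rangle .$$
Expand the first product to second order and the other products to first order. By the Bonferroni inequalities and Lemma 2(b), the error is at most $P^3\tau^{3-o(1)}$.

The terms involving a single product $j$ add up to $u_j$. In the terms involving two products, replace $r_j-1$ by $\rho(\mu_j)$. Since $|u_j|/\langle f_{\mu_j}\rangle\le\tau^{1-o(1)}$, this costs at most $P^2\tau^{3-o(1)}$. The revenue is therefore
$$1+\langle\psi\rangle+\sum_{j\in S}u_j+\sum_{\{j,j'\}\subseteq S}K(\mu_j,\mu_{j'})+O(\tau^{2.9}), \tag{14}$$
where the last sum is over pairs of distinct products. Set
$$Z_0=1+\langle\psi\rangle-\tfrac12\mathbf 1^\top\mathbf K\mathbf 1 .$$

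For (b), let $y_i$ be the number of products of type $i$ in $S$. In (13) and (14), replace the mean of each test product by the corresponding $\nu_i$, and drop the terms $\Delta M_{ii}x^2$. By Lemma 2(c), the total change is at most
$$P^2\tau^{2-o(1)}\delta W+P\Delta W^3=O(\tau^{2.06}).$$
The two sums in (14) become
$$-\sum_iy_i\Big(\tfrac12K_{ii}+\sum_{k\ne i}K_{ik}\Big)+\sum_i\binom{y_i}{2}K_{ii}+\sum_{i<k}y_iy_kK_{ik}
=\tfrac12y^\top\mathbf Ky-y^\top\mathbf K\mathbf 1 .$$
So the revenue is
$$Z_0+\tfrac12(y-\mathbf 1)^\top\mathbf K(y-\mathbf 1)+O(\tau^{2.06}).$$
If the integer vector $y$ differs from $\mathbf 1$, then (9) bounds this by $Z_0-\tau^{2+o(1)}\le Z_0-\Delta$.

For (a), write $\tilde\nu_i=\nu_i+\delta x_i$. Substituting (13) into (14) gives
$$Z_0-\Delta\sum_iM_{ii}x_i^2+\sum_{i<k}\Big[K(\tilde\nu_i,\tilde\nu_k)-K(\tilde\nu_i,\nu_k)-K(\nu_i,\tilde\nu_k)+K(\nu_i,\nu_k)\Big]+O(\tau^{2.9}).$$
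Each bracket is the integral of $\partial_1\partial_2K$ over a rectangle with sides $\delta x_i$ and $\delta x_k$. By (8) and Lemma 2(c), it equals $-2\Delta M_{ik}x_ix_k$ up to an error of
$$\tau^{2-o(1)}(\delta W)^3\le\tau^{2.27-o(1)}.$$
These errors sum to $o(\Delta)$, which proves (a). ∎

Suppose the selection problem has a solution. Then $Z^*\ge Z_0-o(\Delta)$. Take any assortment within $2\Delta/3$ of the optimum, and add its missing base products. By Lemma 1, its revenue is still at least $Z_0-2\Delta/3-o(\Delta)$. Since $x^\top Mx$ is a nonnegative integer, Proposition 2 shows that its test products describe a solution. We can therefore decide the selection problem by inspecting any such assortment.

### 3.4. The size of the reduction

We first make the data rational. They are obtained from integrals $\langle\cdot\rangle$ by elementary arithmetic, by divisions by numbers of size at least $\tau^{2+o(1)}$, and by solving the diagonally dominant system (12). To find them within $\tau^4$, it is enough to compute the integrals within a fixed power of $\tau$. The integrands have Gaussian tails and derivatives bounded by $q^{O(1)}$, so Riemann sums do this in time $\tau^{-O(1)}$.

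Shifting one mean by $\alpha$ changes the joint distribution of the utilities by at most $|\alpha|$ in total variation. Rounding all data within $\tau^4$ therefore changes every expected revenue by at most $\tau^3=o(\Delta)$.

Finally, divide all revenues by $32$, and choose a rational $\varepsilon\in[\Delta/128,\Delta/64]$. An $\varepsilon$-optimal assortment now decides the selection problem. The construction time, $|\mathcal I|$ and $1/\varepsilon$ are all $\tau^{-O(1)}$.

It remains to encode 3-coloring. We group the vertices into blocks, as in the ETH lower bound for cliques [18]. Given a graph with $V$ vertices, form $p=\lceil2V^{1/73}\rceil$ blocks of size at most $\lceil V/p\rceil$. Number the colorings of each block by integers in $[0,\omega)$, where $\omega=3^{\lceil V/p\rceil}$.

Introduce the following variables:

- for each block $s$, a variable $x_s$ ranging over the numbers of its colorings;
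- for each pair $s<s'$, a variable $x_{ss'}$ ranging over the integers $\alpha+\omega\beta$ such that colorings $\alpha$ of block $s$ and $\beta$ of block $s'$ properly color their union.

Define $M$ by
$$x^\top Mx=\sum_{s<s'}(x_{ss'}-x_s-\omega x_{s'})^2 .$$
This form has a zero on the given sets exactly when the graph is 3-colorable.

Here $q=p(p+1)/2$, and we may take $W=p\omega^2$. For large $V$,
$$\ln W\le2V^{72/73}\le q^{36}/200=\ln\tau^{-0.01},$$
as required. Also $\ln(1/\tau)=O(V^{72/73})$. The construction thus takes time $2^{o(V)}$, and $\log(|\mathcal I|/\varepsilon)=O(V^{72/73})$. Combining this with the ETH bound for 3-coloring proves the following theorem.

**Theorem 1.** *Assume ETH. Let $F$ be the standard normal distribution, or any fixed finite normal mixture with a common variance and rational parameters as in Section 2.2. For the unconstrained problem with i.i.d. errors from $F$, no algorithm finds an $\varepsilon$-optimal assortment in time*
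$$2^{\,o\left(\log^{73/72}(|\mathcal I|/\varepsilon)\right)} .$$
*In particular, the problem has no FPTAS.*

Any density can be approximated in total variation by these mixtures: convolve it with a narrow normal density, and then discretize the mixing distribution. So Theorem 1 applies to error distributions arbitrarily close to that of the logit model.

The bound also transfers to two standard alternatives to nested logit [12].

**Corollary 1.** *Under ETH, the bound of Theorem 1 holds for:*

*(a) the nested probit model in which all $\sigma_i$ equal any fixed rational $\sigma$;*

*(b) the error-component logit model, in which $F$ is standard Gumbel and all $\sigma_i$ equal an integer $\sigma$ given in the input, even in unary.*

*Proof.* Use the construction for $F=\Phi$, and put each product in its own nest. For (a), multiply the means by $\sqrt{1+\sigma^2}$ before rounding.

For (b), multiply the means by an integer $\sigma=\Theta(\tau^{-4})$. The rescaled utilities $U_j/\sigma$ have errors $\eta_j+\xi_j/\sigma$. Conditioning on the $\xi_j$ shows that these errors are jointly within $O(n/\sigma)=o(\Delta)$ of i.i.d. standard normal errors in total variation. The reduction therefore remains valid. ∎

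## 4. The algorithm and analysis

We now consider problem (1) under the nested probit model, with $0\le\sigma_i\le\bar\sigma$ for a fixed constant $\bar\sigma$. As in [4, 5], we build a candidate set for each nest and then combine the nests. We keep the sets small by discarding nearly equivalent partial solutions, following the trimming idea used for knapsack [19].

Assume $n\ge2$ and $\varepsilon\le1/2$, and put
$$\ell=\log(n/\varepsilon),\qquad \theta=\frac{\varepsilon}{32n}.$$

### 4.1. Pruning a list of assortments

The *profile* of a set of options is a pair of functions $(G,R)$. Here $G$ is the distribution function of the largest utility in the set. The function $R$ is the density of the measure that assigns to a Borel set $E$ the value
$$\mathbb E\big[\text{revenue of the best option}\cdot\mathbf 1\{\text{its utility lies in }E\}\big].$$
The empty set has profile $(1,0)$. The profile of $S\cup\{0\}$ satisfies $\int R=\Pi(S)$. The *inner profile* of a subset of a nest is defined in the same way, with the nest effect omitted.

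Two sets with independent utilities and profiles $(G_1,R_1)$ and $(G_2,R_2)$ have joint profile
$$(G_1G_2,\ R_1G_2+R_2G_1). \tag{15}$$
Adding a common nest effect convolves both functions with the distribution of that effect.

We measure the distance between profiles by
$$\|G_1-G_2\|_\infty+\|R_1-R_2\|_1 .$$
Convolution does not increase this distance. Combining with a fixed profile as in (15) at most doubles it, because $0\le G\le1$ and $\|R\|_1\le1$.

**Lemma 4 (Number of separated profiles).** *Suppose the product means lie in an interval of length $O(\sqrt\ell)$. Then any family of profiles, or inner profiles, of product sets with pairwise distances at least $\theta/2$ has size $2^{O(\ell^3)}$.*

*Proof.* We show that profiles are uniformly analytic, and then apply the standard covering argument for analytic functions [20].

Let $y_0=1/(2+2\sqrt{2\ln n})$. For $|y|\le y_0$,
$$|\Phi(x+\mathrm iy)|\le\Phi(x)+2|y|\phi(x).$$
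If $x\le\sqrt{2\ln n}$, the right side is at most $1$ by (3). Otherwise it is at most $1+1/n$. Also $|\phi(x+\mathrm iy)|\le1$.

Conditional on the nest effects, $G$ is a product of at most $n$ translates of $\Phi$. The function $R$ is a sum of at most $n$ such products, each with one factor replaced by a translate of $r_j\phi$. Both functions are therefore analytic and bounded by $3n$ in the strip $|y|\le y_0$. Averaging over the nest effects preserves these properties.

There is an interval $J$ of length $O(\sqrt\ell)$ that contains the largest utility of any given nonempty product set with probability at least $1-\theta/32$. The complement of $J$ contributes at most $3\theta/32$ to the distance between two nonempty sets.

Cover $J$ by $O(\ell)$ intervals of length $y_0$. About each midpoint $t_0$, expand $G$ and $R$ in powers of $(t-t_0)/y_0$. This variable has absolute value at most $1/2$ on the interval, and Cauchy's estimate bounds every coefficient by $3n$.

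Record the first $O(\ell)$ coefficients to $O(\ell)$ bits. With suitable constants, two profiles with the same record differ pointwise on $J$ by at most $\theta/(8+8|J|)$ in each function. Their distance is then less than $\theta/2$. A record has $O(\ell^3)$ bits, which proves the bound. ∎

To *prune* a list, scan it in order and compute distances within $\theta/2$. Keep a set if its computed distance from every set already kept exceeds $\theta$. The kept sets are at least $\theta/2$ apart, and each discarded set is within $2\theta$ of a kept set.

### 4.2. Generating and combining the candidate sets

Choose an integer $T=O(\sqrt\ell)$ such that
$$n\exp\big(-T^2/(4+4\bar\sigma^2)\big)\le\varepsilon/4 .$$

**Algorithm 1 (Nested probit with disjoint-cardinality constraints).**

1. For each product $j^*$, perform Steps 2–4.
2. Retain only the products with means in $[\mu_{j^*}-T,\mu_{j^*}]$.
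3. For each nest $i$, start with $\mathcal T_i=\{\emptyset\}$ and process its retained products in turn. For product $j$, add all sets $S\cup\{j\}$ with $S\in\mathcal T_i$ and $|S|<C_i$. Then prune by inner profiles, separately for each cardinality.
4. Start with $\mathcal T=\{\emptyset\}$. For $i=1,\dots,m$, replace $\mathcal T$ by $\{S\cup S':S\in\mathcal T,\ S'\in\mathcal T_i\}$ and prune by profiles.
5. Evaluate all assortments in the final lists within $\varepsilon/8$, and return the best.

We first check the accuracy. Let $S^*$ be optimal; we may assume it is nonempty. Consider the iteration in which $j^*$ has the largest mean in $S^*$. A product removed from $S^*$ in Step 2 can be chosen only if it beats $j^*$. By the choice of $T$, removing all such products loses at most $\varepsilon/4$.

Follow the remaining assortment through Steps 3 and 4. Whenever its processed part is discarded, replace that part by a kept set within distance $2\theta$. This preserves feasibility: Step 3 preserves the cardinality, and Step 4 uses only feasible subsets of whole nests.

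The profile of the complete assortment is obtained from the replaced profile by at most two combinations (15) and one convolution. Each replacement therefore loses at most $8\theta$. There are at most $2n$ replacements, for a total loss of at most $16n\theta=\varepsilon/2$. Step 5 loses at most another $\varepsilon/4$. The output is thus $\varepsilon$-optimal.

We next bound the running time. The profile of each nest is given by one-dimensional Gaussian integrals, and profiles of unions follow from (15). These functions have Lipschitz constants $n^{O(1)}$, and their tails can be truncated as in Lemma 4. Riemann sums therefore give each required distance or revenue in time polynomial in $|\mathcal I|$ and $1/\varepsilon$.

By Lemma 4, every pruned list has size $2^{O(\ell^3)}$. Lists before pruning are at most quadratically larger. This completes the proof of the following theorem.

**Theorem 2.** *Consider the two-level nested probit model with revenues in $[0,1]$ and nest standard deviations bounded by a fixed constant. Under disjoint-cardinality constraints, Algorithm 1 finds a feasible assortment with expected revenue at least $Z^*-\varepsilon$ in time*
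$$\mathrm{poly}(|\mathcal I|)\;2^{O(\log^3(n/\varepsilon))}.$$

Theorem 2 explains the use of ETH in Theorem 1. Reaching inverse-polynomial additive accuracy in this model cannot be NP-hard unless every problem in NP has a quasi-polynomial algorithm. We leave open the exact exponent between $73/72$ and $3$, and whether Corollary 1(b) holds for a fixed $\sigma>0$.
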